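\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\setlist[enumerate]{label=\arabic*)}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\E{\mathcal{E}}
\def\LL{\mathcal{L}}
\def\V{\mathcal{V}}
\def\Y{\mathbf{Y}}
\def\Wb{\overline{W}}

\title{Randomly Initialized Riemannian Gradient Descent\\ Follows the Nuclear Norm Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hou, Li and Zhang studied how fast Riemannian gradient descent on the manifold of $n\times n$ matrices of rank $r$ travels from a random initial point to a ground truth $X$. We ask which route it takes. Neither the loss nor the algorithm contains a penalty, yet in high dimension the route is the solution path of nuclear norm regularization. For fixed rank and spectra, stepsize $\alpha\le c/\log n$ and the loss $\frac12\|Z-X\|_F^2$, the $k$-th iterate equals $X$ soft-thresholded at the level $\lambda_k\approx\frac12(1-\alpha)^k\log n$, up to an error of order $\lambda_k/\log n$, simultaneously for all $k$. The singular values of the initial point, in increasing order, become the weights of the nuclear norm. For Gaussian matrix sensing with $n^{1+\beta}$ measurements, one run from a random partial isometry traces the whole path of the matrix Lasso. We make no symmetry or eigengap assumption and no assumption on the trajectory. It follows that the origin is the only spurious critical point that the iterates approach.
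\end{abstract}

\section{Introduction}
There are two standard ways to recover a rank-$r$ matrix $X\in\R^{n\times n}$ from linear measurements $y=T(X)$. The convex way \cite{RFP,CP} solves the matrix Lasso
\begin{equation}\label{eq:lasso}
\min_{Z\in\R^{n\times n}}\ \tfrac12\|T(Z)-y\|_2^2+\lambda\|Z\|_* ,
\end{equation}
whose solutions, as $\lambda$ decreases to $0$, form the \emph{regularization path}. The nonconvex way drops the penalty and runs gradient descent on the manifold $\M_r$ of rank-$r$ matrices.

Hou, Li and Zhang \cite{HLZ} analyzed the second method from a random initial point, for the population loss $F_1(Z)=\frac12\|Z-X\|_F^2$. They showed that the iterates can stall at \emph{spurious critical points}, the proper partial sums of a singular value decomposition (SVD) of $X$, and they bounded the time lost near these points. Their argument allows several itineraries and does not decide between them. This leaves a natural question: \emph{which curve do the iterates follow?} We show that they first shrink along a straight line to the origin, and then retrace the regularization path of the convex method.

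\medskip
\noindent\textbf{Theorem} \textit{(Informal version of Theorem \ref{thm:pop}). Let $X=\sum_jd_ju_jv_j^\top$ with $d_1\ge\dots\ge d_r$, and let the random initial point have singular values $s_1\le\dots\le s_r$. With high probability, the Riemannian gradient flow of $F_1$ satisfies, for all $t\ge0$,
\[
Z(t)=\sum_{j=1}^r\big(d_j-s_j\lambda(t)\big)_+u_jv_j^\top+\mathcal O\Big(\frac{\lambda(t)}{\log n}\Big),\qquad\lambda(t)=\tfrac12e^{-t}\log n .
\]
Gradient descent with stepsize at most $c/\log n$ follows the same path.}

\medskip
\noindent\textbf{Theorem} \textit{(Informal version of Theorem \ref{thm:sens}). For Gaussian matrix sensing with $m\ge n^{1+\beta}$ measurements and $s_1=\dots=s_r$, the iterates follow the regularization path of \eqref{eq:lasso}.}

\subsection{Comparison and challenges}
\noindent\textbf{Analysis on the manifold.} Local convergence from a spectral initial point is proved in \cite{WCCL}. For random initialization, \cite{HLZ} gives an $\mathcal O(\log n+\log\frac1\epsilon)$ bound for positive semidefinite population problems. For $r>1$ it rests on assumptions about the trajectory. The sequel \cite{HLZ2} proves that the flow almost surely avoids the spurious points of rank $r-1$. We determine the trajectory itself, also for asymmetric matrices and finitely many measurements. Our stepsizes are smaller than the constant stepsizes of \cite{HLZ}, and we do not claim a better iteration count.

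\smallskip
\noindent\textbf{Factorized methods.} Gunasekar et al.\ \cite{Gun} conjectured that gradient descent on a factorization, from a small initial point, minimizes the nuclear norm. It is now known to act greedily instead, passing near one low-rank approximation after another \cite{GBL,LLL,Jin}. A recent method with a factor on the Stiefel manifold behaves in the same way \cite{WZLH}. For $F_1$ these approximations are the \emph{hard} thresholdings of $X$. The flow on $\M_r$ produces the \emph{soft} thresholdings, and it needs no small initialization.

\smallskip
\noindent\textbf{Gradient methods and regularization paths.} Euclidean gradient flow is comparable to ridge regression \cite{AKT}. Bregman-type methods \cite{CCS,Osher} generate sparse or low-rank paths, but they have the penalty built in. The closest result that we know is due to Berthier \cite{Ber}. It shows that \emph{time averages} of the flow of a diagonal linear network asymptotically minimize the vector Lasso objective, for vanishing initialization and under a monotonicity condition. We are not aware of an earlier theorem in which the iterates of an unpenalized gradient method follow the nuclear norm path.

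\smallskip
\noindent\textbf{The difficulty for $r>1$.} There are $r^2$ overlaps between the initial singular vectors and those of $X$. All start at size $n^{-1/2}$, and they grow by different powers of $n$. Only $r$ of them determine the limit. Some of the others become polynomially larger than some of these $r$, so a stability estimate in a fixed norm is too crude.

\subsection{Insights and discussions}
\noindent\textbf{Where the threshold comes from.} In the symmetric rank-one case, let $h=\|Z\|_F$ and let $\rho$ be the squared overlap. By \cite[Theorem 2.2]{HLZ}, $\dot h=d\rho-h$ and $\dot\rho=2d\rho(1-\rho)/h$. While $\rho$ is small, $h\approx se^{-t}$, and so $\sqrt\rho\approx n^{-1/2}\exp(de^t/s)$. The vectors align when $e^t\approx\frac{s}{2d}\log n$, and they do so abruptly because $h$ is then small. Afterwards $\dot h\approx d-h$, which gives $h\approx d-\frac s2e^{-t}\log n$. The deficit $d-h$ does not depend on $d$, and this is soft thresholding.

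\smallskip
\noindent\textbf{Where the weights come from.} The overlap of the $i$-th signal direction with the $j$-th initial direction grows at a rate proportional to $d_i/s_j$. Hence the strongest signal captures the \emph{smallest} initial component, the next signal captures the next smallest, and so on.

\subsection{Organization of this paper}
Section \ref{sec:main} states the results. Section \ref{sec:proof} analyzes the trajectory, and Section \ref{sec:sens} supplies the estimate needed for finitely many measurements. Section \ref{sec:concl} lists open questions. The lemmas of Section \ref{sec:proof} are proved in Appendix \ref{sec:app}.

\section{Main results}\label{sec:main}
\subsection{Preliminaries}
\noindent\textbf{Notations.} We fix $r$ and numbers $d_1\ge\dots\ge d_r>0$ and $0<s_1\le\dots\le s_r$. Ties are allowed. Positive constants $c,C$ depend only on these data and on the exponent $\beta$ below, and may change from line to line. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Given an SVD $X=\sum_jd_ju_jv_j^\top$, put
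\[
S_\lambda(X)=\sum_{j=1}^r(d_j-\lambda s_j)_+\,u_jv_j^\top .
\]
This matrix minimizes $\frac12\|Z-X\|_F^2+\lambda\sum_js_j\sigma_j(Z)$ over matrices of rank at most $r$ \cite{CDC}. If all $s_j=1$, it solves \eqref{eq:lasso} with $T$ the identity \cite{CCS}. It depends on the choice of the SVD only if $d_i=d_j$ and $s_i\ne s_j$ for some $i,j$.

\smallskip
\noindent\textbf{The algorithm.} As in \cite{HLZ}, the projected gradient descent (PGD) for a loss $f$ is
\[
Z_{k+1}=\mathcal R\big(Z_k-\alpha P_{T_{Z_k}}\nabla f(Z_k)\big),
\]
where $\mathcal R$ is the best rank-$r$ approximation. Here $P_{T_Z}H=H-Q_1HQ_2$, and $Q_1,Q_2$ project onto the orthogonal complements of the column and row spaces of $Z$. The gradient flow is $\dot Z=-P_{T_Z}\nabla f(Z)$.

\smallskip
\noindent\textbf{The initial point.} We take $Z_0=V_1\Sigma V_2^\top$, where $\Sigma=\operatorname{diag}(s_j)$ and $V_1,V_2$ are uniformly distributed $n\times r$ matrices with orthonormal columns. Either $V_1$ and $V_2$ are independent, or $X$ is positive semidefinite and $V_1=V_2$. The general random distribution of \cite{HLZ} has this form once we condition on $\Sigma$.

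\smallskip
\noindent\textbf{The threshold.} Define $L>0$ and $\lambda_k$ by
\begin{equation}\label{eq:L}
\Gamma(L)=\tfrac12\log n,\qquad\Gamma(x):=\sum_{l\ge0}\log\big(1+\alpha(1-\alpha)^lx\big),\qquad\lambda_k=(1-\alpha)^kL .
\end{equation}
Since $(1+\alpha x)^{-1}\le\Gamma'(x)\le1$, we have $L=(1+\mathcal O(\alpha\log n))\frac12\log n$ when $\alpha\log n\le1$.

\subsection{Statement of main results}
\noindent\textbf{Main result 1: the path for the population loss.}
\begin{theorem}\label{thm:pop}
There are $c,C>0$ with the following property. Let $f=F_1$, $0<\alpha\le c/\log n$ and $1\le\kappa\le c\log n$. With probability at least $1-Ce^{-\kappa}$, there is an SVD of $X$ for which
\[
\|Z_k-S_{\lambda_k}(X)\|_F\le C\kappa(1-\alpha)^k\qquad\text{for all }k\ge0 .
\]
On the same event, the gradient flow satisfies $\|Z(t)-S_{\lambda(t)}(X)\|_F\le C\kappa e^{-t}$ for all $t\ge0$, where $\lambda(t)=\frac12e^{-t}\log n$.
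\end{theorem}

\begin{remark}
The order $e^{-t}$ of the error is optimal. Let $P$ project onto the orthogonal complement of the column space of $X$. Along the flow, $\frac d{dt}(ZZ^\top)=XZ^\top+ZX^\top-2ZZ^\top$. Hence $\|PZ(t)\|_F=e^{-t}\|PZ_0\|_F$, whereas $PS_\lambda(X)=0$.
\end{remark}

\noindent\textbf{Main result 2: the path for matrix sensing.} Let $T(Z)=m^{-1/2}(\langle A_i,Z\rangle)_{i\le m}$, where the entries of the $A_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $Z_0$.
\begin{theorem}\label{thm:sens}
For each $\beta\in(0,1]$ there are $c,C>0$ with the following property. Let $f(Z)=\frac12\|T(Z-X)\|_2^2$, $m\ge n^{1+\beta}$, $n^{-c}\le\alpha\le c/\log n$ and $1\le\kappa\le c\log n$. With probability at least $1-Ce^{-\kappa}$, there is an SVD of $X$ for which
\[
\|Z_k-S_{\lambda_k}(X)\|_F\le C\kappa(1-\alpha)^{(1-n^{-\beta/4})k}\qquad\text{for all }k\ge0 .
\]
If $s_1=\dots=s_r=s$, the same bound holds with $S_{\lambda_k}(X)$ replaced by any solution of the matrix Lasso \eqref{eq:lasso} with parameter $s\lambda_k$.
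\end{theorem}

\noindent\textbf{Consequences for the geometry of the trajectory.}
\begin{corollary}\label{cor}
Let $f=F_1$, $n\to\infty$ and $\alpha\log n\to0$. The following hold with probability tending to one. They also hold for the flow, with $e^{-t}$ in place of $(1-\alpha)^k$.
\begin{enumerate}
\item $\sup_k\|Z_k-(1-\alpha)^kZ_0-S_{\lambda_k}(X)\|_F=o(1)$.
\item The iterates come within $o(1)$ of the origin and stay at distance at least $c$ from every other spurious critical point.
\item $\|Z_k-X\|_F=(\frac12+o(1))\|Z_0\|_F(1-\alpha)^k\log n$, uniformly over all $k$ with $\lambda_k\le d_r/s_r$.
\item If $r\ge2$, then $\inf_k\min_{i<j\le r}(\sigma_i(Z_k)-\sigma_j(Z_k))/\sigma_1(Z_k)=o(1)$.
\end{enumerate}
\end{corollary}
In this regime, part 2) explains the observation in \cite{HLZ} that the worst case of its three-stage analysis is rarely seen. By parts 1) and 3), the flow reaches $\|Z-X\|_F\le\epsilon\le d_r/2$ at time $\log\log n+\log\frac{\|Z_0\|_F}{2\epsilon}+o(1)$. Part 4) shows that the uniform singular value gap required by Assumption 2 of \cite{HLZ} fails in this regime, and in particular for the flow.

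\subsection{Sketch of proof}
We compare the iterates with a direct sum of $r$ rank-one trajectories, which can be computed. The difference is measured in a time-dependent weighted norm that assigns a power of $n$ to each matrix entry. The exponents form a pseudometric. Its triangle inequality makes the norm submultiplicative, as in the theory of matrices with off-diagonal decay \cite{Jaf}. The slack in that inequality makes all nonlinear interactions negligible. For matrix sensing, Gaussian concentration shows that the sampling error almost commutes with sign changes of the coordinates, and this forces it to be small in the weighted norm. Random sign changes were used for a related purpose in \cite{CCFM}.

\section{Trajectory analysis and proof of Theorem \ref{thm:pop}}\label{sec:proof}
From now on we consider a sequence of problems with
\[
n\to\infty,\qquad\alpha\log n\to0,\qquad1\le\kappa=o(\log n),
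\]
and, for matrix sensing, $\log(1/\alpha)=o(\log n)$. We prove the conclusions for large $n$, with constants that do not depend on the sequence. This suffices, because counterexamples for $c=1,\frac12,\frac13,\dots$ would form such a sequence. All $o(\cdot)$ terms are uniform in $k$ and over the events considered. Note that $n^{-1/2}=e^{-L+o(L)}$.

We treat both losses together. For matrix sensing put $\E=T^*T-I$ and $\delta=n^{-\beta/3}$. For $F_1$ put $\E=0$, $\delta=0$ and $\beta=1$. We write $\|\E\|=\sup\{\|\E M\|:M\in\mathbb C^{n\times n},\ \|M\|_*\le1\}$.

\subsection{Rescaling and the decoupled trajectory}
Let $\tau_k=(1-\alpha)^{-k}$, $\eta_k=\tau_{k+1}-\tau_k=\alpha\tau_{k+1}$ and $W_k=\tau_kZ_k$. Since $P_{T_Z}Z=Z$ and $\mathcal R$ is homogeneous,
\begin{equation}\label{eq:W}
W_{k+1}=\mathcal R\big(W_k+\eta_kP_{T_{W_k}}(X+E_k)\big),\qquad E_k=\E(X-W_k/\tau_k).
\end{equation}
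We must compare $W_k$ with $W_k^\star:=\tau_kS_{\lambda_k}(X)=\sum_j(d_j\tau_k-s_jL)_+u_jv_j^\top$. Put $a_j=s_j/d_j$, so that $a_1\le\dots\le a_r$. Let $K$ be the first index with $\tau_K\ge2a_rL$. Then $\eta_k=o(1)$ for $k\le K$.

We label the first $2r$ coordinates by $\V=\{1,\dots,r,1',\dots,r'\}$. A \emph{core} matrix is one supported on $\V\times\V$, and we identify it with this block. The core part of a matrix $M$ is denoted by $M^c$.

\begin{lemma}[Initial point]\label{lem:init}
With probability at least $1-Ce^{-\kappa}$, there are left and right orthonormal bases in which $X=\sum_jd_je_je_j^\top$, the matrix $Z_0$ is core, and
\[
Z_0=\begin{pmatrix}0&G_1\Sigma\\ \Sigma G_2^\top&\Sigma\end{pmatrix}+\mathcal O(e^{2\kappa}/n),\qquad\|G_1\|,\|G_2\|\le e^\kappa n^{-1/2}.
\]
Moreover, $G=\frac12(G_1+G_2)$ satisfies $G_{jj}\ge e^{-\kappa}n^{-1/2}$. For $i<j$, we have $G_{ij}=0$ if $s_i=s_j$, and $G_{ji}=0$ if $d_i=d_j$.
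\end{lemma}

We work on this event and in these bases, which also fix the SVD of $X$. Let $q_j(\theta)=\sin\theta\,e_j+\cos\theta\,e_{j'}$. The \emph{decoupled trajectory} $\Wb_k$ is the solution of \eqref{eq:W} with $E_k=0$ that starts at $\Wb_0=\sum_js_jq_jq_j^\top$, where $q_j=q_j(\arctan G_{jj})$.

\begin{lemma}[Decoupled trajectory]\label{lem:one}
For $k\le K$ we have $\Wb_k=\sum_jh_{j,k}\,q_j(\theta_{j,k})q_j(\theta_{j,k})^\top$, with $0<\theta_{j,k}<\pi/2$ and increments $0\le h_{j,k+1}-h_{j,k}\le C\eta_k$. There is $\omega\to0$ with $\omega L\to\infty$ such that, with $\xi_k:=\tau_k/L+\omega$:
\begin{enumerate}
\item $\|\Wb_k-W_k^\star\|_F\le C\kappa$;
\item if $\xi_k\le a_j$, then $\tan\theta_{j,k}\le e^{-L(1-\xi_k/a_j)}$ and $h_{j,k}\le s_j+C\tan^2\theta_{j,k}$;
\item if $\xi_k\ge a_j+2\omega$, then $1/h_{j,k}+\cos\theta_{j,k}=o(1)$.
\end{enumerate}
\end{lemma}

\subsection{Key intermediate steps}
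\begin{theorem}[Stage 1]\label{thm:s1}
On the event of Lemma \ref{lem:init} (and, for matrix sensing, that of Lemma \ref{lem:noise}), we have $\|W_k-\Wb_k\|_F\le n^{-c}$ for all $k\le K$.
\end{theorem}

\begin{theorem}[Stage 2]\label{thm:s2}
Suppose that $\|W_K-W_K^\star\|_F\le C\kappa$ and $\|\E\|\le\delta$. Then for all $k\ge K$ we have $\|W_k-W_k^\star\|_F\le C\kappa\,\tau_k^{C\delta L}$ and $\sigma_r(W_k)\ge d_r\tau_k/4$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pop}}]
Lemma \ref{lem:one} and the two theorems give $\|W_k-W_k^\star\|_F\le C\kappa$ and $\sigma_r(W_k)\ge s_1/2$ for all $k$. Dividing by $\tau_k$ proves the claim for the PGD.

The event and the SVD do not depend on $\alpha$. Fix $n$ and $Z_0$ and let $\alpha\to0$, so that $L\to\frac12\log n$. For bounded $\alpha k$, the iterates stay in a compact subset of $\M_r$, where the PGD is a consistent one-step method for a smooth vector field. Hence the flow exists for all time, is the limit of the iterates, and inherits their bounds.
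\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Take $\kappa=\sqrt{\log n}$. If $\xi_k\le a_1/2$, then $S_{\lambda_k}(X)=0$, and $\|W_k-Z_0\|_F=o(1)$ by Lemma \ref{lem:one} and Theorem \ref{thm:s1}. Otherwise $(1-\alpha)^k\le C/L$ and Theorem \ref{thm:pop} applies. This proves 1).

For $\tau_k\approx a_1L$, part 1) gives $Z_k=o(1)$. Every spurious point $Z^*$ satisfies $\langle Z^*,X-Z^*\rangle=0$, whereas $\langle S_\lambda(X),X-S_\lambda(X)\rangle>0$ unless $S_\lambda(X)\in\{0,X\}$. So the path and the set of nonzero spurious points are disjoint compact sets of $r\times r$ matrices, independent of $n$. The upper left $r\times r$ block of $Z_0$ is $o(1)$, and 2) follows.

Part 3) holds because $\|S_\lambda(X)-X\|_F=\lambda\|Z_0\|_F$ for $\lambda\le d_r/s_r$. Part 4) holds at $k=0$ if $s_1=s_2$. Otherwise $a_1<a_2$. Then $h_{1,k}-h_{2,k}$ is negative at $k=0$, is positive for $\xi_k\approx(a_1+a_2)/2$, and changes by $o(1)$ per step. Now apply Theorem \ref{thm:s1}. All these estimates pass to the flow as $\alpha\to0$.
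\end{proof}

\subsection{Technical lemmas}
\noindent\textbf{The weights.} Join the points $(d_1,0),(d_1,s_1),(d_2,s_2),\dots,(d_r,s_r)$ by segments and continue vertically upwards. Parametrize this curve as $(d(\xi),s(\xi))$ by the ratio $\xi=s/d$, which increases strictly along it. Then $d(\xi)$ is nonincreasing, $s(\xi)$ is nondecreasing, and the curve passes through $(d_j,s_j)$ at $\xi=a_j$. Put
\[
z_j(\xi)=\min\{1,d_j/d(\xi)\},\qquad z_{j'}(\xi)=\min\{1,s(\xi)/s_j\}.
\]
For $v,w\in\V$, let $\varrho_k(v,w)=1-z_v(\xi_k)z_w(\xi_k)$ if $v\ne w$, and $\varrho_k(v,v)=0$. These numbers lie in $[0,1]$ and are nonincreasing in $k$. By construction,
\begin{equation}\label{eq:rate}
\varrho_k(i,j')=1-\xi_kd_i/s_j\ \text{ if }\xi_k\le\min\{a_i,a_j\},\qquad\varrho_k(j,j')=0\ \text{ if }\xi_k\ge a_j .
\end{equation}

\begin{lemma}[Slack]\label{lem:metric}
The function $\varrho=\varrho_k$ satisfies the triangle inequality. Moreover, for $0<b\le1$ and all $u,v,w\in\V$,
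\[
\max\{\varrho(u,v),b\}+\max\{\varrho(v,w),b\}\ge\varrho(u,w)+b^2/4 .
\]
\end{lemma}

For a fixed $p\in[0,1)$ and a complex core matrix $M$, define
\[
\|M\|_{k,p}=\sum_{v,w\in\V}|M_{vw}|\,e^{pL\varrho_k(v,w)} .
\]
This norm is submultiplicative, invariant under transposition, and nonincreasing in $k$.

\medskip
\noindent\textbf{The iteration map.} We extend \eqref{eq:W} to complex matrices near $\Wb_k$. Put $\widehat W=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ and $R_\zeta(W)=(\zeta-\widehat W)^{-1}$. All contour integrals are over $|\zeta|=s_1/2$. Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $\widehat W$, so the spectral projection $\frac1{2\pi i}\oint R_\zeta(W)\,d\zeta$ has the form $\operatorname{diag}(Q_1,Q_2)$. Let $\Pi=H-Q_1HQ_2$ and $N(W)=Q_1W$, and define
\begin{align}
\Psi_k(W,H)&=\Pi-\eta_k^{-1}\big(N(W+\eta_k\Pi)-N(W)\big)\label{eq:Psi1}\\
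&=\Pi-\frac1{2\pi i}\oint\zeta\,\big[R_\zeta(W+\eta_k\Pi)\,\widehat\Pi\,R_\zeta(W)\big]_{12}\,d\zeta .\label{eq:Psi2}
\end{align}
The second line follows from the resolvent identity. For real $W$ near $\Wb_k$ we have $W-N(W)=\mathcal R(W)$. If in addition $W\in\M_r$ and $H$ is real and bounded, then
\begin{equation}\label{eq:step}
\mathcal R(W+\eta_kP_{T_W}H)=W+\eta_k\Psi_k(W,H).
\end{equation}
The map $\Psi_k$ sends core pairs to core matrices. It commutes with transposition and with conjugation by a real orthogonal matrix, applied to both arguments. Its values have rank at most $2r$, because $I-Q_1$ is a projection of rank $r$.

Let $\LL_k$ be the derivative of $\Psi_k(\cdot,X)$ at $\Wb_k$, and let
\[
\mathcal Q_k(\Delta)=\Psi_k(\Wb_k+\Delta,X)-\Psi_k(\Wb_k,X)-\LL_k\Delta .
\]
An index $j$ is \emph{dormant} at step $k$ if $\xi_k<a_j$. Define $\LL_k^\circ$ by
\[
(\LL_k^\circ\Delta)_{ij'}=\frac{d_i}{s_j}\Delta_{j'i},\qquad(\LL_k^\circ\Delta)_{j'i}=\frac{d_i}{s_j}\Delta_{ij'}\qquad(i,j\text{ dormant}),
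\]
with all other entries zero. A step $k$ is \emph{regular} if $|\xi_k-a_j|>2\omega$ for all $j$. The sum of $\eta_k$ over the other steps is $o(L)$. We write $\epsilon_k$ for any nonnegative sequence with $\sum_{k<K}\eta_k\epsilon_k=o(L)$. A bounded sequence that is $o(1)$ on regular steps is an example.

\begin{lemma}[Expansion]\label{lem:map}
Let $k\le K$. Let $|\cdot|$ be either $\|\cdot\|_{k,p}$ on core matrices or the operator norm on $\mathbb C^{n\times n}$.
\begin{enumerate}
\item $\Psi_k$ is holomorphic and bounded by $C$ on $\{|W-\Wb_k|<c,\ |H-X|<c\}$. Its first and second derivatives are bounded by $C$ there.
\item On regular steps, $|(\LL_k-\LL_k^\circ)\Delta|\le o(1)|\Delta|$ for all $\Delta$.
\item If $|\Delta|\le c$, then $|\mathcal Q_k(\Delta)|\le C\sup|\Delta_1M\Delta_2|$, where the supremum is over $|M|\le1$ and $\Delta_1,\Delta_2\in\{\Delta,\Delta^\top\}$.
\end{enumerate}
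\end{lemma}

With $G_D$ the diagonal part of $G$, define the first-order deviation from $\Wb_k$ by
\[
\Lambda_0=\begin{pmatrix}0&(G_1-G_D)\Sigma\\ \Sigma(G_2-G_D)^\top&0\end{pmatrix},\qquad\Lambda_{k+1}=(I+\eta_k\LL_k)\Lambda_k .
\]

\begin{lemma}[Linearized dynamics]\label{lem:lin}\leavevmode
\begin{enumerate}
\item For $k<K$ and core $\Delta$, $\ \|(I+\eta_k\LL_k)\Delta\|_{k+1,p}\le\exp\big(\eta_k(\frac{1-p}{a_1}+\epsilon_k)\big)\|\Delta\|_{k,p}$.
\item There is a constant $c_0\in(0,1]$ such that, for $k\le K$ and $v,w\in\V$,
\[
|(\Lambda_k)_{vw}|\le\exp\big(-L\max\{\varrho_k(v,w),c_0\}+o(L)\big).
\]
\end{enumerate}
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:s1} and \ref{thm:s2}}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:s1}}]
Let $c_1=\min\{c_0^2/10,\beta/4\}$, and fix $p\in[\frac12,1)$ with $2(1-p)a_r/a_1\le c_1/2$. Write $W_k^c=\Wb_k+\Lambda_k+\Xi_k$. We prove by induction that
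\begin{equation}\label{eq:ind}
\|\Xi_k\|_{k,p}\le e^{-c_1L/3}.
\end{equation}
By Lemma \ref{lem:init}, $\|\Xi_0\|_{0,p}\le Ce^{L+2\kappa}/n=e^{-L+o(L)}$.

Suppose that \eqref{eq:ind} holds up to step $k$. Lemma \ref{lem:lin} gives $\|\Lambda_l\|_{l,p}\le e^{-(1-p)c_0L+o(L)}$, so $\|W_l^c-\Wb_l\|_{l,p}\le e^{-cL}$ for $l\le k$. Put
\begin{equation}\label{eq:phi}
\phi_k=\Psi_k(W_k,X+E_k)^c-\Psi_k(W_k^c,X).
\end{equation}
Then
\begin{equation}\label{eq:noise}
\|W_k-W_k^c\|_*+\|\phi_k\|_{k,p}\le e^{-\beta L/4}.
\end{equation}
For $F_1$ the left side vanishes, since all iterates are core. For matrix sensing this is Lemma \ref{lem:noise}. If $k<K$, then \eqref{eq:step} gives
\[
\Xi_{k+1}=(I+\eta_k\LL_k)\Xi_k+\eta_k\big(\mathcal Q_k(\Lambda_k+\Xi_k)+\phi_k\big).
\]
The bound on second derivatives gives $\|\mathcal Q_k(\Lambda_k+\Xi_k)-\mathcal Q_k(\Lambda_k)\|_{k,p}\le o(1)\|\Xi_k\|_{k,p}$.

It remains to bound $\mathcal Q_k(\Lambda_k)$, with an exponent that does not depend on $p$. Let $\|M\|_{k,p}\le1$ and $\Delta_1,\Delta_2\in\{\Lambda_k,\Lambda_k^\top\}$. By Lemma \ref{lem:lin}, each term $(\Delta_1)_{uv_1}M_{v_1v_2}(\Delta_2)_{v_2w}$ has modulus at most $e^{-pLx+o(L)}$, where
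\begin{align*}
x&=\max\{\varrho_k(u,v_1),c_0\}+\varrho_k(v_1,v_2)+\max\{\varrho_k(v_2,w),c_0\}\\
&\ge\max\{\varrho_k(u,v_2),c_0\}+\max\{\varrho_k(v_2,w),c_0\}\ \ge\ \varrho_k(u,w)+c_0^2/4
\end{align*}
by Lemma \ref{lem:metric}. Part 3) of Lemma \ref{lem:map} now gives $\|\mathcal Q_k(\Lambda_k)\|_{k,p}\le e^{-c_0^2L/8+o(L)}\le e^{-c_1L}$. Therefore
\[
\|\Xi_{k+1}\|_{k+1,p}\le\exp\Big(\eta_k\Big(\frac{1-p}{a_1}+\epsilon_k\Big)\Big)\|\Xi_k\|_{k,p}+2\eta_ke^{-c_1L},
\]
and the same holds at all earlier steps. Since $\sum_{l<K}\eta_l\le2a_rL$, iterating gives $\|\Xi_{k+1}\|_{k+1,p}\le e^{-c_1L/2+o(L)}$. This closes the induction. The theorem follows from \eqref{eq:ind}, \eqref{eq:noise} and the bound on $\Lambda_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:s2}}]
For $k\ge K$ we have $W_{k+1}^\star=W_k^\star+\eta_kX$ and $\sigma_r(W_k^\star)\ge d_r\tau_k/2$. Put $b_k=\kappa+\|W_k-W_k^\star\|_F$. Assume inductively that $b_l\le c\sqrt{L\tau_l}$ for $K\le l\le k$, with $c$ so small that $\sigma_r(W_k)\ge d_r\tau_k/4$.

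Let $Q_1,Q_2$ be the projections associated with $W_k$. Then $\|Q_1W_k^\star\|,\|W_k^\star Q_2\|\le b_k$. Since $X$ and $W_k^\star$ have the same column and row spaces,
\[
\|Q_1X\|+\|XQ_2\|\le Cb_k/\tau_k,\qquad\|Q_1XQ_2\|\le Cb_k^2/\tau_k^2 .
\]
Also $\|E_k\|\le C\delta(L+b_k)/\tau_k\le C\delta Lb_k/\tau_k$, and $\delta L=o(1)$.

In bases adapted to $W_k$, the matrix $M=W_k+\eta_kP_{T_{W_k}}(X+E_k)$ has the form $\left(\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&0\end{smallmatrix}\right)$. Here $\|M_{12}\|+\|M_{21}\|\le C\eta_kb_k/\tau_k$, and $\sigma_r(M_{11})\ge c\tau_k$ because $\eta_k\le2\alpha\tau_k$. Replacing the zero block by $M_{21}M_{11}^{-1}M_{12}$ gives a matrix of rank $r$. Hence $\|\mathcal R(M)-M\|_F\le C\eta_kb_k^2/\tau_k^2$. Since
\[
M-W_{k+1}^\star=W_k-W_k^\star-\eta_kQ_1XQ_2+\eta_kP_{T_{W_k}}E_k
\]
and the last two terms have rank at most $2r$, we obtain
\[
b_{k+1}\le b_k\big(1+C\eta_kb_k/\tau_k^2+C\alpha\delta L\big).
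\]
Now $\sum_{l\ge K}\eta_l\sqrt L\,\tau_l^{-3/2}\le C$ and $\alpha k\le\log\tau_k$. Thus $b_{k+1}\le C\kappa\,\tau_{k+1}^{C\delta L}$. This is at most $C\kappa\sqrt{\tau_{k+1}/\tau_K}=o(\sqrt{L\tau_{k+1}})$, which closes the induction.
\end{proof}

\section{Proof of Theorem \ref{thm:sens}}\label{sec:sens}
\subsection{The sampling error in the weighted norm}
We condition on $Z_0$. In the bases of Lemma \ref{lem:init}, $T$ is still an $m\times n^2$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries. The bound $\|\E\|\le\delta$ alone is not enough for \eqref{eq:noise}, because $\delta$ is much larger than the initial overlaps $n^{-1/2}$.

\begin{lemma}\label{lem:noise}
Fix $p\in[\frac12,1)$. With probability at least $1-1/n$, we have $\|\E\|\le\delta$, and the following holds for each $k\le K$: if $\|W_l^c-\Wb_l\|_{l,p}\le L^{-2}$ for all $l\le k$, then \eqref{eq:noise} holds.
\end{lemma}

\begin{proof}
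\emph{Step 1: the core trajectory as a free variable.} Let $\Y=(Y_0,\dots,Y_k)$ be complex core matrices with $\|Y_l-\Wb_l\|<1/L$. We use the norm $\max_l\|Y_l\|$ on such sequences. Let $\E$ be any complex linear map with $\|\E\|<\delta$. Starting from $B_0=0$, define
\begin{align*}
J_l&=\Psi_l\big(Y_l+B_l,\ X+\E(X-(Y_l+B_l)/\tau_l)\big)-\Psi_l(Y_l,X),\\
B_{l+1}&=B_l+\eta_l(J_l-J_l^c),\qquad\Phi_k(\Y,\E)=J_k^c .
\end{align*}
We have $\|Y_l\|_*\le C\tau_l$. As long as $\|B_l\|_*\le1/L$, Lemma \ref{lem:map} gives $J_l=\LL_lB_l+\mathcal O(\|B_l\|/L+\delta)$ in operator norm. Also $\LL_l^\circ B_l=0$, because $B_l^c=0$. The rank of $J_l-J_l^c$ is at most $6r$, so
\[
\|B_{l+1}\|_*\le(1+\eta_l\epsilon_l)\|B_l\|_*+C\eta_l\delta .
\]
By induction, $\|B_l\|_*+\|J_l\|\le\delta e^{o(L)}$ for all $l\le k$.

The map $\Phi_k$ is holomorphic. Let $\mathcal D$ be the convex set of real $\Y$ with $\|Y_l-\Wb_l\|\le1/(2L)$ for all $l$. We apply Cauchy's estimates at points with $\Y\in\mathcal D$ and $\|\E\|\le\delta/2$. They bound the first and second derivatives of $\Phi_k$ in $\Y$ by $\delta e^{o(L)}$, and its derivative in $\E$ by $e^{o(L)}$.

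\emph{Step 2: approximate sign symmetry.} Let $\mathcal G=\{T:\|T^*T-I\|\le\delta/2\}$. Up to a constant factor, this norm is the supremum of the four-linear form $\langle x_1x_2^\top,(T^*T-I)(x_3x_4^\top)\rangle$ over real unit vectors. Bernstein's inequality and a net of size $e^{Cn}$ bound it by $C\sqrt{n/m}$ with probability at least $1-e^{-n}$ (see \cite{CP,Ver}). So $\mathcal G$ has at least this probability.

On $\mathcal G$, we have $\|T(M)\|_2\le2\|M\|_*$ for real $M$. Hence $T\mapsto T^*T-I$ is $C$-Lipschitz on $\mathcal G$ for the Frobenius norm of $T$. Write $\Phi_k(\Y,T)$ for $\Phi_k(\Y,T^*T-I)$. For fixed $\Y\in\mathcal D$, each entry of $\Phi_k(\Y,\cdot)$ is $e^{o(L)}$-Lipschitz on $\mathcal G$, and it extends to all $T$ with the same constant. Since $m\delta^2/n\ge n^{\beta/3}$, Gaussian concentration \cite{Ver} shows that the extension is within $\delta/\sqrt n$ of its mean, except with probability $\exp(-n^{\beta/4})$.

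Let $g$ be a diagonal sign matrix equal to $1$ outside $\V$, and put $T^g(M)=T(gMg)$. The map $T\mapsto T^g$ preserves both $\mathcal G$ and the law of $T$. Take a union bound over $k$, over $g$, and over a $1/n$-net of $\mathcal D$. Since $K\le C\alpha^{-1}\log L=n^{o(1)}$, the net has $\exp(n^{o(1)})$ points. So with probability at least $1-1/n$, we have $T\in\mathcal G$ and
\[
\|\Phi_k(\Y,T)-\Phi_k(\Y,T^g)\|\le C\delta/\sqrt n\qquad\text{for all }k\le K,\ g\text{ and }\Y\in\mathcal D .
\]
Because $gXg=X$, the recursion of Step 1 gives $\Phi_k(g\Y g,T^g)=g\Phi_k(\Y,T)g$. Hence
\begin{equation}\label{eq:sym}
\Phi_k(g\Y g,T)=g\,\Phi_k(\Y,T)\,g+\mathcal O(\delta/\sqrt n)\qquad\text{whenever }\Y,\ g\Y g\in\mathcal D .
\end{equation}

\emph{Step 3: from symmetry to decay.} Take $Y_l=W_l^c$. By \eqref{eq:step} and induction on $l$, we have $B_l=W_l-W_l^c$, and $\Phi_k(\Y,T)$ is the matrix $\phi_k$ of \eqref{eq:phi}. In particular $\|W_k-W_k^c\|_*\le\delta e^{o(L)}$.

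Lemma \ref{lem:one} and \eqref{eq:rate} give $\|\Wb_l\|_{l,p}\le CL$. By the hypothesis and the monotonicity of $\varrho$,
\begin{equation}\label{eq:decay}
|(Y_l)_{vw}|\le CLe^{-pL\varrho_k(v,w)}\qquad(l\le k).
\end{equation}
Put $\ell_v=1-z_v(\xi_k)$, so that $\ell_v\le\varrho_k(v,w)\le\ell_v+\ell_w$ for $v\ne w$. Call $v$ \emph{quiet} if $\ell_v\ge\beta/6$. By \eqref{eq:decay}, sign changes of quiet coordinates keep $\Y$ in $\mathcal D$. Fix $v,w$, and let $F$ be the $(v,w)$ entry of $\Phi_k(\cdot,T)$. There are three cases.

Suppose first that $v\ne w$ are both quiet. Split $\Y=\Y^0+\Y^v+\Y^w+\Y^{vw}$ according to parity under the sign changes of $v$ and $w$. By \eqref{eq:sym},
\[
F(\Y)=\frac14\sum_{g_v,g_w=\pm1}g_vg_w\,F\big(\Y^0+g_v\Y^v+g_w\Y^w+g_vg_w\Y^{vw}\big)+\mathcal O(\delta/\sqrt n).
\]
Deleting $\Y^{vw}$ changes the sum by at most $\delta e^{o(L)}\|\Y^{vw}\|$. What remains is a mixed second difference, which is at most $\delta e^{o(L)}\|\Y^v\|\|\Y^w\|$. By \eqref{eq:decay}, both bounds are at most $\delta e^{-pL\varrho_k(v,w)+o(L)}$.

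Suppose next that exactly one of the two indices is quiet, say $v$. A first difference gives $|F(\Y)|\le\delta e^{-pL\ell_v+o(L)}+C\delta/\sqrt n$, and here $\varrho_k(v,w)\le\ell_v+\beta/6$.

In the remaining case $\varrho_k(v,w)\le\beta/3$, and we use $|F(\Y)|\le\delta e^{o(L)}$.

Since $e^L/\sqrt n=e^{o(L)}$, the three cases give $\|\phi_k\|_{k,p}\le\delta e^{\beta L/3+o(L)}$. As $\delta=e^{-2\beta L/3+o(L)}$, this proves \eqref{eq:noise}.
\end{proof}

\subsection{Comparison with the matrix Lasso}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:sens}}]
The first claim follows from Lemma \ref{lem:one} and Theorems \ref{thm:s1} and \ref{thm:s2}, because $C\delta L\le n^{-\beta/4}$.

The second claim uses standard facts about the Lasso (compare \cite{CP,McR}), which we rederive. Let $X+H$ solve \eqref{eq:lasso} with $\lambda>0$, and put $H_1=P_{T_X}H$. Comparing objective values with $X$ gives
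\[
\tfrac12\|T(H)\|_2^2\le\lambda\big(\|X\|_*-\|X+H\|_*\big)\le\lambda\big(\|H_1\|_*-\|H-H_1\|_*\big).
\]
So $\|H\|_*\le2\|H_1\|_*\le C\|H\|_F$, and $\|T(H)\|_2^2\ge\|H\|_F^2-\delta\|H\|_*^2\ge\frac12\|H\|_F^2$. It follows that $\|H\|_*\le C\lambda$ and $\|\E H\|\le C\delta\lambda<\lambda$.

Let $\operatorname{prox}$ denote singular value soft thresholding at level $\lambda$. The optimality condition reads $X+H=\operatorname{prox}(X-\E H)$, so $X+H$ has rank at most $r$. Thus $\Delta=X+H-\operatorname{prox}(X)$ has rank at most $2r$. Firm nonexpansiveness of proximal maps gives $\|\Delta\|_F^2\le-\langle\E H,\Delta\rangle\le C\delta\lambda\|\Delta\|_F$. For $\lambda=s\lambda_k$ we have $\operatorname{prox}(X)=S_{\lambda_k}(X)$, and therefore $\|\Delta\|_F\le C\delta L(1-\alpha)^k\le(1-\alpha)^k$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
In high dimension, stopping randomly initialized Riemannian gradient descent early is asymptotically the same as solving a weighted nuclear norm problem. The dimension and the stopping time set the size of the penalty, and the initial singular values set its weights.

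Three limitations remain. First, the rank and the singular values are fixed, and we have not tracked how the constants depend on them. Second, we need $\alpha\le c/\log n$. For much larger steps, the negative eigenvalue created in one rank-one block can exceed the singular value of another in modulus, so the truncation need not act blockwise. We make no claim about the path in that regime. Third, Section \ref{sec:sens} uses the rotation invariance of Gaussian measurements, so matrix completion would require another argument.

\appendix
\section{Proofs of the lemmas}\label{sec:app}
\subsection{Proof of Lemma \ref{lem:init}}
Write $X=UDV^\top$, $G_1=U^\top V_1$ and $G_2=V^\top V_2$. The $G_i$ are independent or equal. Each has density proportional to $\det(I-G_i^\top G_i)^{(n-2r-1)/2}$ on $\{\|G_i\|<1\}$ \cite{Eat}. The normalizing integral is at least $cn^{-r^2/2}$, so $\sqrt n\,G_i$ has density at most $Ce^{-\|\cdot\|_F^2/4}$ for large $n$. When bounding failure probabilities, we may therefore treat $\sqrt n\,G_i$ and $\sqrt n\,G$ as Gaussian, at the cost of a constant factor. This gives the bounds on $\|G_i\|$.

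Split $\{1,\dots,r\}$ into maximal runs on which $(d_j,s_j)$ is constant, and treat the runs in increasing order. For the run that starts at $j$, let $I=\{i\ge j:d_i=d_j\}$ and $J=\{i\ge j:s_i=s_j\}$. The run is $I\cap J$. Apply one orthogonal transformation to the columns $I$ of both $U$ and $V$, and another to the columns $J$ of both $V_1$ and $V_2$, so that the block $G_{I,J}$ becomes diagonal and nonnegative. This changes neither $X$ nor $Z_0$. It creates the required zeros and preserves the zeros and diagonal entries of earlier runs.

At each run, either the rows $I$ or the columns $J$ have not been used before. So in the Gaussian model, $\sqrt n\,G_{I,J}$ is Gaussian conditionally on the earlier transformations. Its smallest singular value is below $e^{-\kappa}$ with probability at most $Ce^{-\kappa}$.

Finally, extend $U$ by the orthonormal columns $(V_1-UG_1)(I-G_1^\top G_1)^{-1/2}$, extend $V$ likewise, and complete both to bases. The nonzero coordinates of $V_i$ are then the blocks $G_i$ and $(I-G_i^\top G_i)^{1/2}$, which gives the formula for $Z_0$.\qed

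\subsection{Proof of Lemma \ref{lem:one}}
The matrix $\Wb_k+\eta_kP_{T_{\Wb_k}}X$ is a direct sum over the planes $\operatorname{span}(e_j,e_{j'})$. We drop indices and mark the next step by $+$. In the basis $q(\theta),q(\theta+\pi/2)$, a block equals
\[
\begin{pmatrix}h+\eta d\sin^2\theta&\eta d\sin\theta\cos\theta\\ \eta d\sin\theta\cos\theta&0\end{pmatrix}.
\]
Its eigenvalues are $h_+\ge h\ge s_1$ and $-\nu$, where $\nu=(\eta d\sin\theta\cos\theta)^2/h_+=o(1)$. So $\mathcal R$ keeps exactly the positive eigenvalue of each block. The corresponding eigenvector is $(h_+,\eta d\sin\theta\cos\theta)$. With $t=\tan\theta$, this gives
\[
h_+=h+\eta d\sin^2\theta+\nu,\qquad t_+=t\Big(1+\frac{\eta d}{h+\nu}\Big).
\]

Let $k_0$ be the first index with $t_k\ge1$, or $K$ if there is none. Then $t_{k_0}\le2$. For $k<k_0$ we have $h_+-h\le C\eta t^2$ and $t_+^2-t^2\ge c\eta t^2/h$, so $\log(h_+/h)\le C(t_+^2-t^2)$. Summing gives $h_k\le s+Ct_k^2$ for $k\le k_0$, and then $\sum_{k<k_0}\eta_kt_k^2\le C$. Moreover, with $a=s/d$,
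\[
\log(t_{k+1}/t_k)=\log(1+\eta_k/a)+\mathcal O(\eta_kt_k^2)=\Gamma(\tau_{k+1}/a)-\Gamma(\tau_k/a)+\mathcal O(\eta_kt_k^2).
\]
Since $\log t_0=-\Gamma(L)+\mathcal O(\kappa)$, we obtain
\begin{equation}\label{eq:t}
\log t_k=\Gamma(\tau_k/a)-\Gamma(L)+\mathcal O(\kappa)\qquad(k\le k_0).
\end{equation}
On this range $\Gamma'=1-o(1)$. Hence $k_0<K$ and $\tau_{k_0}=aL+\mathcal O(\kappa)$.

For $k\ge k_0$ we have $\eta d/2\le h_+-h\le h$, so $\eta/h^2\le C(1/h-1/h_+)$ and $\sum\eta_k/h_k^2\le C$. The recursion gives
\[
\frac{h_+}{t_+}\le\frac{h+\nu}t\le\frac ht\Big(1+\frac{C\eta}{h^2}\Big).
\]
Thus $h\cos\theta\le h/t\le C$. It follows that $|h_+-h-\eta d|\le C\eta\cos^2\theta\le C\eta/h^2$, and so
\[
h_k=d(\tau_k-\tau_{k_0})+\mathcal O(1)=d\tau_k-sL+\mathcal O(\kappa).
\]
Together with $h\cos\theta\le C$, and with $h_k\le C$ for $k\le k_0$, this proves 1).

By \eqref{eq:t}, $\log t_k=\tau_k/a-L+o(L)$ for $k\le k_0$. Choose $\omega\to0$ so slowly that both this error and $\kappa$ are $o(\omega L)$. Parts 2) and 3) follow.\qed

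\subsection{Proof of Lemma \ref{lem:metric}}
We claim that
\[
\varrho(u,v)+\varrho(v,w)-\varrho(u,w)\ge\min\{\varrho(u,v),\varrho(v,w)\}^2 .
\]
This is clear if two of the indices coincide. Otherwise we may assume $z_w\le z_u$, so that the minimum is $1-z_uz_v$. The left side is affine in $z_w\in[0,z_u]$. At $z_w=0$ it equals $1-z_uz_v$, and at $z_w=z_u$ it equals $1-2z_uz_v+z_u^2$. Both values are at least $(1-z_uz_v)^2$, which proves the claim and the triangle inequality.

If the minimum is at least $b/2$, the claim gives the second inequality of the lemma. If not, taking the maximum with $b$ already gains $b/2\ge b^2/4$.\qed

\subsection{Proof of Lemma \ref{lem:map}}
1) By Lemma \ref{lem:one} and \eqref{eq:rate}, the matrices $I$, $X$ and $q_jq_j^\top$, with $q_j=q_j(\theta_{j,k})$, have norm at most $C$. The blocks of $R_\zeta(\Wb_k)$ are $\zeta(\zeta^2-\Wb_k^2)^{-1}$ and $\Wb_k(\zeta^2-\Wb_k^2)^{-1}$. They are combinations of $I$ and the $q_jq_j^\top$, with coefficients that are bounded uniformly in $h_{j,k}\ge s_1$. Expand every resolvent in $Q_1$, $Q_2$ and \eqref{eq:Psi2} in a Neumann series around $\Wb_k$. Since $\eta_k=o(1)$, the result converges absolutely, with sum of norms at most $C$, for $|W-\Wb_k|,|H-X|<c$. After decreasing $c$, Cauchy's estimates bound the derivatives.

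2) Let $W^\circ$ arise from $\Wb_k$ by setting $\theta_j=0$ for dormant $j$ and $\theta_j=\pi/2$ for the other $j$. Then $\Wb_k=OW^\circ O^\top$, where $O$ is a direct sum of plane rotations. On a regular step, a dormant $j$ has
\[
\theta_{j,k}\,e^{pL\varrho_k(j,j')}\le e^{-2(1-p)\omega L/a_j}=o(1).
\]
For the other $j$, we have $\varrho_k(j,j')=0$ and $\cos\theta_{j,k}=o(1)$. So $|O-I|=o(1)$. Part 1) also holds around $W^\circ$, and
\[
\Psi_k(\Wb_k+\Delta,X)=O\,\Psi_k(W^\circ+O^\top\Delta O,\ O^\top XO)\,O^\top .
\]
Hence $\LL_k$ is within $o(1)$ of the derivative of $\Psi_k(\cdot,X)$ at $W^\circ$.

At $W^\circ$, the projection $Q=Q_1=Q_2$ is diagonal. Let $W^\dagger$ be the pseudoinverse of $W^\circ$. The derivatives of $Q_1$ and $Q_2$ in the direction $\Delta$ are $-(Q\Delta W^\dagger+W^\dagger\Delta^\top Q)$ and $-(Q\Delta^\top W^\dagger+W^\dagger\Delta Q)$. Since $QXW^\dagger=0$, the derivative of $\Pi$ is
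\[
\dot\Pi=QX\Delta^\top W^\dagger+W^\dagger\Delta^\top XQ .
\]
The matrices $W^\circ$ and $W^\circ+\eta_k\Pi$ are diagonal with the same support, so the derivative of $N$ at both is $\Delta\mapsto Q\Delta Q$. The second term in \eqref{eq:Psi1} therefore has derivative $-Q\dot\Pi Q=0$. Finally, $QX=\sum d_ie_ie_i^\top$ and $W^\dagger=\sum s_j^{-1}e_{j'}e_{j'}^\top+o(1)$, where both sums are over dormant indices. Thus $\dot\Pi=\LL_k^\circ\Delta+o(1)|\Delta|$.

3) For $W=\Wb_k+\Delta$ and $H=X$, the series in 1) consists of contour integrals of words $M_0\Delta_1M_1\cdots\Delta_lM_l$. Here $\Delta_i\in\{\Delta,\Delta^\top\}$, and the $M_i$ do not depend on $\Delta$. The majorant used in 1) shows that the total of $\prod_i|M_i|$ over the words with $l$ letters is at most $C^{l+1}$. The remainder $\mathcal Q_k(\Delta)$ consists of the words with $l\ge2$. Bound $\Delta_1M_1\Delta_2$ as a single factor and sum over $l$.\qed

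\subsection{Proof of Lemma \ref{lem:lin}}
1) Let $k$ be regular and let $i,j$ be dormant. The map $I+\eta_k\LL_k^\circ$ multiplies $|\Delta_{ij'}|+|\Delta_{j'i}|$ by at most $e^{\eta_kd_i/s_j}$. By \eqref{eq:rate}, the weight of these entries is multiplied by $e^{-p\eta_kd_i/s_j}$. All other entries are unchanged, and their weights do not increase. Since $d_i/s_j\le1/a_1$, the claim follows from Lemma \ref{lem:map}. On the other steps it suffices that $\LL_k$ is bounded.

2) We have $\|\Lambda_0\|_{0,p}\le e^{o(L)}$. By 1), $\|\Lambda_k\|_{k,p}\le e^{C(1-p)L+o(L)}$ for every fixed $p<1$, with $C$ independent of $p$. Letting $p\to1$ gives $|(\Lambda_k)_{vw}|\le e^{-L\varrho_k(v,w)+o(L)}$.

It remains to prove the unweighted bound $e^{-c_0L+o(L)}$, for which we use Lemma \ref{lem:map} with $p=0$. For $i<j$, let $\mathcal H_{ij}$ be the space of symmetric matrices supported on $\{i,i'\}\times\{j,j'\}$ and its transpose. The map $\LL_k$ commutes with transposition and with the simultaneous sign change of $e_j$ and $e_{j'}$, for each $j$. So it preserves the skew-symmetric matrices and each $\mathcal H_{ij}$. Because $G-G_D$ has zero diagonal, $\Lambda_0$ is a sum of pieces in these spaces, each of size at most $e^{-L+o(L)}$. We follow the pieces separately.

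On skew-symmetric matrices, $I+\eta_k\LL_k^\circ$ multiplies each entry by $1$ or by $1-\eta_kd_i/s_j$. So this piece stays below $e^{-L+o(L)}$.

The piece in $\mathcal H_{ij}$ starts with the entries $s_jG_{ij}$ at $(i,j')$ and $s_iG_{ji}$ at $(j,i')$. If $a_i=a_j$, then $s_i=s_j$ and $d_i=d_j$, and the piece vanishes by Lemma \ref{lem:init}. Suppose that $a_i<a_j$. While $\xi_k<a_i$, the map $\LL_k^\circ$ multiplies these two entries by $d_i/s_j$ and $d_j/s_i$, both at most $1/a_i$. Afterwards it vanishes on $\mathcal H_{ij}$, and the piece grows by at most $e^{o(L)}$. So we may assume $\xi_k\le a_i$, and in particular $\tau_k\le a_iL$.

In this range $\theta_{j,k}\le e^{-(1-a_i/a_j)L}$. Define $\widetilde\LL_k$ like $\LL_k$, but with $\theta_{j,k}$ replaced by $0$. It also preserves $\mathcal H_{ij}$, and it differs from $\LL_k$ by $\mathcal O(\theta_{j,k})$. For both maps, the propagator on $\mathcal H_{ij}$ from step $l$ to step $k$ has norm at most $e^{(\tau_k-\tau_l)/a_i+o(L)}$. By Duhamel's formula, replacing $\LL_k$ by $\widetilde\LL_k$ changes the piece by at most $e^{-(1-a_i/a_j)L+o(L)}$.

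The map $\widetilde\LL_k$ commutes with the sign change of $e_j$ alone. Hence the entries with an index $j$ and those with an index $j'$ evolve separately. The first group starts from $s_iG_{ji}$. It vanishes if $d_i=d_j$, and otherwise it is at most
\[
e^{-L+a_iLd_j/s_i+o(L)}=e^{-(1-d_j/d_i)L+o(L)} .
\]
The second group starts from $s_jG_{ij}$. It vanishes if $s_i=s_j$, and otherwise it is at most $e^{-(1-s_i/s_j)L+o(L)}$. Let $c_0$ be the smallest positive number among $1$, $1-a_i/a_j$, $1-d_j/d_i$ and $1-s_i/s_j$ for $i<j$. This proves the lemma.\qed

\end{document}
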